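\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Cost of Lifting under Local Unitary Control]{The Cost of Lifting in Quantum Systems with Fast Local Unitary Control}
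\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a closed bipartite quantum system with fast local unitary control, Malvetti's Equivalence Theorem lifts the solutions of a reduced control system on the singular values to the full system with arbitrarily small error. It gives no bound on the controls.
We extend the equivalence, with the error measured modulo the control group, to every compact connected control group in finite dimension, and hence to any number of subsystems. We also determine the order of its worst-case cost.
For couplings of norm at most one and a fixed time interval, error $\eps$ is achieved by controls of $L^p$ norm $O(\eps^{1/p-2})$ in fixed dimension. If all local Hamiltonians of a fixed number of subsystems are available, norm $O(\eps^{1/p-3})$ suffices uniformly in their dimensions.
Both exponents are optimal for every $1\le p\le\infty$, already for two distinguishable, bosonic or fermionic subsystems with at least five singular values.
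For two distinguishable subsystems with all local Hamiltonians available and a Lipschitz reduced control, the state itself can be followed through arbitrary degeneracies, and the optimal worst-case amplitudes drop to order $\eps^{-1}$ and $\eps^{-2}$ respectively.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

In many composite quantum systems the individual subsystems can be driven much faster than they interact. The entanglement then changes slowly, and one would like to control it without keeping track of the local degrees of freedom. For pure states of two subsystems this was achieved by Malvetti~\cite{Mal24}. His Equivalence Theorem~\cite[Thm.~2.10]{Mal24} shows that the singular values of the state obey a reduced control system, and that every reduced solution has approximate lifts of arbitrary accuracy. The theorem rests on the theory of Malvetti, Dirr, vom Ende and Schulte-Herbr\"uggen~\cite{Reduced23} for symmetric Lie algebras, and it was applied to optimal control in~\cite{MV24}. Earlier reductions with smooth quotients appear in~\cite{KBG01} and~\cite[Ch.~22]{AS04}.

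Two questions remain. The first is how strong the controls of a lift have to be. The explicit controls of~\cite[Prop.~2.13]{Mal24} may diverge when singular values meet or vanish, and in high dimension some of them are always close together. The second is whether the equivalence survives for three or more subsystems, where in general there is no Schmidt decomposition and no underlying symmetric Lie algebra.

We answer both questions. The equivalence holds for every compact connected control group, if the reduced system is written in terms of invariant polynomials. For a coupling of norm at most one, a fixed time interval and a fixed number of subsystems whose local Hamiltonians are all available, the worst-case cost of a lift with error $\eps$ has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllcc}
\hline
Reduced control & Error in & Cost & Fixed dimension & All dimensions\\
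\hline
measurable & orbit & $L^p$ norm & $\eps^{1/p-2}$ & $\eps^{1/p-3}$\\
Lipschitz & state & $L^\infty$ norm & $\eps^{-1}$ & $\eps^{-2}$\\
\hline
\end{tabular}
\end{center}
The second row concerns two distinguishable subsystems and a fixed Lipschitz constant. The lower bounds are attained by bipartite systems with at least five singular values. The upper bounds need no regularity of the states. We do not determine the optimal joint dependence on $\eps$ and the dimension.

Bounding the amplitude by a large number $M$ gives a singularly perturbed control system. Averaging for such systems goes back at least to~\cite{Gai92}, and Grammel~\cite{Gra03} obtained errors of order $M^{-1/3}$ for a general class of them. Error bounds independent of the dimension are familiar from randomized decoupling and simulation~\cite{VK05,CHKT21}. The estimates behind the upper bounds in the first row are of this known type. Our contributions are the passage from an arbitrary singular orbit space to such estimates, the matching lower bounds, and the second row.

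\subsection{Outline}

Sections~\ref{sec:bilinear} and~\ref{sec:bipartite} fix the setting and collect the facts on singular values that we need. The Equivalence Theorem with its cost bounds is proved in Section~\ref{sec:reduced}, and Lipschitz controls are treated in Section~\ref{sec:lipschitz}. Section~\ref{sec:lower} shows that all four exponents are optimal. Section~\ref{sec:applications} concerns state transfer and exact stabilization. A scalar construction is deferred to Appendix~\ref{app:scalar}.

\section{Control Systems}

We introduce the full and the reduced system for a general control group, compare them with the bipartite systems of~\cite{Mal24}, and then construct the lifts.

\subsection{Bilinear Control System}\label{sec:bilinear}

Let $\cH$ be a complex Hilbert space of finite real dimension $D$, with unit sphere $S$. We write $|x|$ for the norm, $\ip xy=\Re\braket{x|y}$, and $\|\cdot\|$ for the operator norm. On an interval $[0,T]$ with $T>0$ consider
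\begin{equation}\label{eq:B}\tag{\sf B}
\dot\psi(t)=-\iu\big(H_0+H_c(t)\big)\psi(t),\qquad \psi(t)\in S,\quad H_c(t)\in\mathcal L,
\end{equation}
where $\mathcal L$ is the real span of the control Hamiltonians. Throughout, the unit of time is chosen such that $\|H_0\|\le1$, and we assume:
\begin{enumerate}[(I)]
\item The control $H_c$ is integrable.
\item The space $\iu\mathcal L$ generates the Lie algebra $\fk$ of a compact connected group $K\subset\mathrm U(\cH)$.
\end{enumerate}
The \emph{cost} $\|H_c\|_p$ is the $L^p$ norm of $t\mapsto\|H_c(t)\|$. We say that the controls \emph{span} if $\iu\mathcal L=\fk$. Orbits are compared using
$$\dist(x,y)=\min_{U\in K}|x-Uy|.$$

By the Chow--Rashevskii Theorem~\cite[Ch.~5]{AS04} and compactness, there is a constant $\kappa$ such that $\dot R=-\iu H_cR$ can be steered between any two points of $K$ in unit time with $\|H_c\|_\infty\le\kappa$. If $K$ is the local unitary group of $m$ subsystems, distinguishable or not, and the controls span, one can take $\kappa=m\pi$ in every dimension. Indeed, each tensor factor has a logarithm of norm at most $\pi$.

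Put $G=-\iu H_0$ and $G_R=R^*GR$. The interaction picture, or adjoint system~\cite{KBG01}, is
\begin{equation}\label{eq:F}\tag{\sf F}
\dot\phi(t)=G_{R(t)}\phi(t),\qquad \phi(t)\in S,\quad R(t)\in K.
\end{equation}
If $\dot R=-\iu H_cR$ and $R(0)=\id$, then $\psi=R\phi$ solves~\eqref{eq:B} exactly when $\phi$ solves~\eqref{eq:F}. The propagators of~\eqref{eq:F} are unitary. Hence changing $R$ on a set of measure $\eta$ changes $\phi$ by at most $2\eta$. A solution of~\eqref{eq:F} is called \emph{pulsed, with $N$ pieces,} if $R$ is constant on each of $N$ intervals partitioning $[0,T]$.

\subsection{Bipartite Systems}\label{sec:bipartite}

The three cases considered in~\cite{Mal24} are the following.
\begin{itemize}
\item Distinguishable: $\cH=\C^{d_1}\otimes\C^{d_2}$, $K=\{V\otimes W\}$, $n=\min(d_1,d_2)$ and $e_i=\ket{ii}$.
\item Bosonic: $\cH=\mathrm{Sym}^2(\C^d)$, $K=\{V\otimes V\}$, $n=d$ and $e_i=\ket{ii}$.
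\item Fermionic: $\cH=\bigwedge^2(\C^d)$, $K=\{V\otimes V\}$, $n=\lfloor d/2\rfloor$ and $e_i=(\ket{2i-1,2i}-\ket{2i,2i-1})/\sqrt2$.
\end{itemize}
Here $V$ and $W$ range over the unitary matrices. We identify the real span $\Sigma$ of $e_1,\dots,e_n$ with $\R^n$ and let $\Pi$ be the real orthogonal projection onto it. Every vector can be written as $x=Us(x)$ with $U\in K$, where $s(x)\in\Sigma$ is the vector of \emph{singular values} $s_1(x)\ge\dots\ge s_n(x)\ge0$. It is \emph{regular} if all these inequalities are strict. For regular $\sigma\in\Sigma$ the tangent space $\fk\sigma$ equals $\Sigma^\perp$. All permutations and phase changes of the $e_i$ are implemented by $K$. See~\cite[Sec.~2.2, 2.3]{Mal24}.

Von Neumann's trace inequality~\cite[Sec.~7.4]{HJ13} reads $|\braket{x|y}|\le s(x)\cdot s(y)$ in all three cases. It implies that
$$\dist(x,y)=|s(x)-s(y)|,$$
and that the Ky Fan sum $\|x\|_{(m)}=\sum_{i\le m}s_i(x)=\max_{U}\ip{U(e_1+\dots+e_m)}{x}$ is a $K$-invariant norm. Testing against complex combinations of the $e_i$ gives, for every index set $I$,
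\begin{equation}\label{eq:coeff}
\sum_{i\in I}|\braket{e_i|x}|\le\|x\|_{(|I|)},\qquad
\sum_{i\in I}|\braket{e_i|x}|^2\le\sum_{i\le|I|}s_i(x)^2.
\end{equation}
If $s_i(x)$ is simple and non-zero, then $s_i$ is smooth near $x=Us(x)$, with gradient $Ue_i$ at $x$. As $s_i$ is invariant, solutions of~\eqref{eq:B} then satisfy
\begin{equation}\label{eq:velocity}
\tfrac{d}{dt}s_i(\psi)=v_i(\psi),\qquad\text{where } v_i(x)=\ip{Ue_i}{Gx}.
\end{equation}
The reduced control system of~\cite{Mal24}, with measurable control $U:[0,T]\to K$, is
\begin{equation}\label{eq:R}\tag{\sf R}
\dot\sigma(t)=\Pi G_{U(t)}\sigma(t),\qquad \sigma(t)\in S\cap\Sigma.
\end{equation}

\subsection{Reduced Control System}\label{sec:reduced}

For general $K$ we use the invariant real polynomials on $\cH$ in place of the singular values. They separate the orbits.

\begin{definition}[Reduced control system]
A measurable path $x:[0,T]\to S$ is a \emph{reduced solution} if
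\begin{equation}\label{eq:Q}\tag{\sf Q}
f(x(t))=f(x(0))+\int_0^t\ip{\nabla f(x(\tau))}{Gx(\tau)}\,d\tau
\end{equation}
for all $t$ and all $K$-invariant real polynomials $f$. An \emph{$\eps$-lift} of a path $x$ is a solution $\psi$ of~\eqref{eq:B} with $\dist(\psi(t),x(t))\le\eps$ for all $t$.
\end{definition}

The state of~\eqref{eq:Q} is the orbit $Kx(t)$, and the control is the position of $x(t)$ in this orbit. For two subsystems we recover~\eqref{eq:R}.

\begin{proposition}\label{prop:agree}
In the three bipartite cases, if $\sigma$ solves~\eqref{eq:R} with control $U$, then $U\sigma$ solves~\eqref{eq:Q}. If $x$ solves~\eqref{eq:Q}, then $s(x)$ solves~\eqref{eq:R}.
\end{proposition}

\begin{proof}
For invariant $f$ we have $\nabla f(\sigma)\in\Sigma$ at regular $\sigma\in\Sigma$, and by continuity on all of $\Sigma$. So $\frac d{dt}f(\sigma)=\ip{\nabla f(\sigma)}{G_U\sigma}=\ip{\nabla f(U\sigma)}{GU\sigma}$.

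Conversely, $\sigma=s(x)$ is Lipschitz by Lemma~\ref{lem:pulsed} below, whose proof does not use this proposition. Write $x=U\sigma$. For almost every $t$, the vector $\dot\sigma$ is constant on each cluster of equal entries of $\sigma$ and vanishes on the zero cluster. Applying~\eqref{eq:Q} to the polynomials $\sum_is_i^{2a}$, $a\ge1$, shows that $\dot\sigma$ and $\Pi G_U\sigma$ have the same sum over each non-zero cluster. Thus $\dot\sigma$ is the average of $\Pi G_U\sigma$ over the group of signed permutations fixing $\sigma$. By~\cite[Prop.~3.6]{Reduced23}, the set $\{\Pi G_V\sigma:V\in K\}$ is a union of convex hulls of orbits of this group. It therefore contains $\dot\sigma$, and Filippov's selection theorem yields a measurable control.
\end{proof}

The next lemma deals with all singularities of the orbit space at once. The proof follows the support function of a reachable set. It uses mollification in the way that is customary for convex Hamilton--Jacobi inequalities~\cite{BCD97}.

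\begin{lemma}\label{lem:pulsed}
Let $x$ solve~\eqref{eq:Q}. Then $\dist(x(t),x(t'))\le|t-t'|$. Moreover, for every $\psi_0\in Kx(0)$ and $\eta>0$ there is a pulsed solution $\gamma$ with $\gamma(0)=\psi_0$ and $\dist(\gamma(t),x(t))\le\eta$ for all $t$.
\end{lemma}

\begin{proof}
For $t\ge0$ let $A_t\subset S$ be the closure of the set of points reached at time $t$ by pulsed solutions starting in $Kx(0)$. If $\phi$ solves~\eqref{eq:F} with control $R$ and $V\in K$, then $V\phi$ solves it with control $RV^*$. So $A_t$ is $K$-invariant. For $h\ge0$ we have $e^{hG}A_t\subset A_{t+h}$, and the Hausdorff distance between $A_t$ and $A_{t+h}$ is at most $h$. Hence
$$u(t,z)=\max_{a\in A_t}\ip az$$
is continuous on $[0,\infty)\times\cH$, is $K$-invariant in $z$, and satisfies $u(t+h,e^{hG}z)\ge u(t,z)$.

Let $\chi(\tau,w)$ be a smooth probability density which is radial in $w$ and has compact support in $\{0<\tau<\delta,\ |w|<\delta\}$. Set
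$$u_\delta(t,z)=\iint u(t+\tau,z+w)\chi(\tau,w)\,d\tau\,dw.$$
Since $\chi$ is invariant under all unitaries, the smooth function $u_\delta$ inherits both the invariance and the inequality. Differentiating the latter at $h=0$ gives
$$\partial_tu_\delta(t,z)+\ip{\nabla u_\delta(t,z)}{Gz}\ge0.$$
By~\eqref{eq:Q} and the product rule,
$$f(t,x(t))-f(0,x(0))=\int_0^t\big(\partial_tf(\tau,x(\tau))+\ip{\nabla f(\tau,x(\tau))}{Gx(\tau)}\big)\,d\tau$$
for every polynomial $f(t,z)$ which is invariant in $z$. On compact sets $u_\delta$ is a $C^1$ limit of polynomials, and these can be averaged over $K$. So the identity holds for $u_\delta$, and $u_\delta(t,x(t))\ge u_\delta(0,x(0))$. Letting $\delta\to0$ yields $u(t,x(t))\ge1$. As all vectors involved have norm one, this means $x(t)\in A_t$.

The same argument applies from any initial time. This proves the Lipschitz bound. It also shows that for $t<t'$ every point of $Kx(t)$ can be steered arbitrarily close to $Kx(t')$ by a pulsed solution of duration $t'-t$. Concatenate such controls along a partition of mesh at most $\eta/4$. By unitarity the errors at the nodes at most add up, so they can be kept below $\eta/2$. Between nodes the error grows by at most twice the mesh.
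\end{proof}

Next we reduce the number of pieces. Part~(i) uses the extremal shift rule of Krasovskii and Subbotin~\cite{KS88}, and part~(ii) is the usual chattering argument.

\begin{lemma}\label{lem:sparse}
Let $\gamma$ be a pulsed solution and $N\ge1$. There are pulsed solutions $\phi$ with $\phi(0)=\gamma(0)$ having
\begin{enumerate}[(i)]
\item $N$ pieces and $\sup_t|\phi-\gamma|\le 2T/\sqrt N$;
\item at most $DN$ pieces and $\sup_t|\phi-\gamma|\le T(T+2)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the control of $\gamma$, and put $\delta=T/N$ and $t_j=j\delta$.

(i) On $[t_j,t_{j+1}]$ use a constant control $V\in K$ maximizing $\ip{G_V\phi(t_j)}{\gamma(t_j)}$. Both paths have speed at most one and $\|G_V-G_{U(t)}\|\le2$, so
$$\tfrac d{dt}\ip\phi\gamma=\ip{(G_V-G_{U(t)})\phi}{\gamma}\ge-4(t-t_j).$$
Thus $|\phi-\gamma|^2=2-2\ip\phi\gamma$ grows by at most $4\delta^2$ on each interval.

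(ii) The vectors $G_V\gamma(t_j)$ lie in a real hyperplane. By Carath\'eodory's Theorem, the mean of $G_{U(t)}\gamma(t_j)$ over $[t_j,t_{j+1}]$ is a convex combination of at most $D$ of them. Use the corresponding controls for the corresponding fractions of the interval. Started at $\gamma(t_j)$, the old and the new control both lead to within $\delta^2/2$ of $\gamma(t_j)+\int_{t_j}^{t_{j+1}}G_{U(t)}\gamma(t_j)\,dt$. By unitarity the error is at most $N\delta^2$ at the nodes, and at most $N\delta^2+2\delta$ everywhere.
\end{proof}

\begin{theorem}[Equivalence Theorem with cost]\label{thm:main}
Assume (I), (II) and $\|H_0\|\le1$. Every solution of~\eqref{eq:B} solves~\eqref{eq:Q}.

Conversely, let $x$ solve~\eqref{eq:Q}, let $\psi_0\in Kx(0)$ and let $0<\eps\le T$. Then $x$ has an $\eps$-lift starting at $\psi_0$ whose control satisfies, simultaneously for all $1\le p\le\infty$,
$$\|H_c\|_p\le 8\kappa\,\min\big\{\,3DT(T+2)\,\eps^{1/p-2},\ 17\,T^2\,\eps^{1/p-3}\,\big\}.$$
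In particular, in the three bipartite cases, for every solution $\sigma$ of~\eqref{eq:R} this cost suffices to achieve $\sup_t|s(\psi(t))-s(\sigma(t))|\le\eps$.
\end{theorem}

\begin{proof}
The first claim holds because $\nabla f(\psi)\perp\fk\psi$ for invariant $f$.

For the converse, apply Lemma~\ref{lem:pulsed} with $\eta=\eps/4$. Then apply Lemma~\ref{lem:sparse}(i) with $N=\lceil16T^2/\eps^2\rceil$, or Lemma~\ref{lem:sparse}(ii) with $N=\lceil2T(T+2)/\eps\rceil$. This gives a pulsed solution $\phi$ starting at $\psi_0$, with $\dist(\phi,x)\le3\eps/4$ and with
$$N'\le\min\{17T^2/\eps^2,\ 3DT(T+2)/\eps\}$$
pieces. Put $\delta=\eps/(8N')$ and let $\dot R=-\iu H_cR$, $R(0)=\id$. On each piece of length at least $\delta$, spend the initial time $\delta$ steering $R$ to the value prescribed on that piece, with amplitude at most $\kappa/\delta$. At all other times set $H_c=0$.

The resulting $R$ agrees with the control of $\phi$ outside a set of measure $N'\delta=\eps/8$. So the solution of~\eqref{eq:F} changes by at most $\eps/4$, and we obtain an $\eps$-lift. Its cost is at most $(\kappa/\delta)(\eps/8)^{1/p}\le8\kappa N'\eps^{1/p-1}$. The last claim follows from Proposition~\ref{prop:agree}.
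\end{proof}

\begin{remark}
In~\cite[Thm.~2.10]{Mal24} the lift is stated as a uniform approximation of $U(t)\sigma(t)$ itself. Solutions of~\eqref{eq:B} are continuous, so this is impossible when $U\sigma$ jumps. For measurable controls we therefore measure the error modulo $K$.
\end{remark}

\subsection{Lipschitz Controls}\label{sec:lipschitz}

If $U$ is Lipschitz, the state itself can be followed, and at lower cost. The next theorem is a counterpart of~\cite[Prop.~2.13]{Mal24} in which singular values may coincide, vanish and change sign on arbitrary sets of times.

\begin{theorem}\label{thm:lipschitz}
Consider two distinguishable subsystems with spanning controls and $\|H_0\|\le1$. Let $\sigma$ solve~\eqref{eq:R} with an $L$-Lipschitz control $U$, and let $0<\eps\le1$. Then there is a solution $\psi$ of~\eqref{eq:B} with $\psi(0)=U(0)\sigma(0)$ such that
$$\sup_t|\psi(t)-U(t)\sigma(t)|\le\eps,\qquad \|H_c\|_\infty\le C\min\{n^{3/2}\eps^{-1},\ \eps^{-2}\},$$
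where $C$ depends only on $T$ and $L$.
\end{theorem}

\begin{proof}
Assume $n=d_1\le d_2$ and regard vectors as $n\times d_2$ matrices. Then $\fk$ consists of the maps $Z:z\mapsto-\iu(Ez+zF)$ with $E,F$ Hermitian. The path $X=G_U\sigma$ satisfies $|X|\le1$, $|\dot X|\le2L+1$ and $\Re X_{ii}=\dot\sigma_i$. Put $b_{ij}=|X_{ij}(0)|+\int_0^T|\dot X_{ij}|$. By Minkowski's inequality, $\sum b_{ij}^2\le b^2$ with $b=1+(2L+1)T$.

Suppose that we have a solution of
\begin{equation}\label{eq:model}
\dot z=X-\iu(Ez+zF)
\end{equation}
with $\sup_t|z-\sigma|\le\eta$. Apply the control $-\iu H_c=\dot UU^*+UZU^*$, whose norm is at most $L+\|E\|+\|F\|$. Then $\phi=U^*\psi$ satisfies
$$\tfrac d{dt}(\phi-z)=(G_U+Z)(\phi-z)+G_U(z-\sigma),$$
and so $|\psi-U\sigma|\le(2+T)\eta$. It therefore suffices to solve~\eqref{eq:model} for each $M\ge1$ with $\|E\|+\|F\|\le CM$, once with $\eta\le CM^{-1/2}$ and once with $\eta\le Cn^{3/2}/M$.

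\emph{First construction.} Apply Lemma~\ref{lem:scalar} to $X_{ii}$ and $\sigma_i$ with $\beta=b_{ii}$ and $\delta=1/M$, obtaining $\zeta_i$ and $r_i$. The function $z_{ii}=\zeta_ir_i$ solves $\dot z_{ii}=X_{ii}-\iu h_iz_{ii}$, where
$$h_i=\Im(\bar\zeta_iX_{ii})/r_i+\iu\bar\zeta_i\dot\zeta_i$$
is real and $|h_i|\le4M$. Moreover $|z_{ii}-\sigma_i|\le40b_{ii}/M$. If $b_{ii}=0$, take $h_i=0$ and $z_{ii}=\sigma_i$ instead.

The other entries are suppressed by random frequencies, a device used for commutator equations in~\cite{AS15}. Let $\omega_1,\dots,\omega_{d_2}$ be independent and uniform in $[-M,M]$, and set $E=\diag(\omega_i+h_i)$ and $F=-\diag(\omega_j)$. Then~\eqref{eq:model} decouples entrywise, and its diagonal is the one just found. For $i\ne j$ take $z_{ij}(0)=0$, so that
$$|z_{ij}(t)|=\Big|\int_0^te^{\iu(\omega_i-\omega_j)\tau}e^{\iu\int_0^\tau h_i}X_{ij}(\tau)\,d\tau\Big|.$$
The Carleson--Hunt inequality~\cite{Gra14} states that, with an absolute constant $C_0$,
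$$\int_\R\sup_{t\ge0}\Big|\int_0^te^{\iu\omega\tau}f(\tau)\,d\tau\Big|^2d\omega\le C_0\int_0^\infty|f|^2.$$
The density of $\omega_i-\omega_j$ is at most $1/(2M)$, and $h_i$ is not random. Hence $\mathbb E\sum_{i\ne j}\sup_t|z_{ij}|^2\le C_0T/(2M)$. Some choice of frequencies therefore gives $\eta\le CM^{-1/2}$.

\emph{Second construction.} Apply Lemma~\ref{lem:scalar} to each $X_{ii}$ and $\sigma_i$ with $\beta=b$ and $\delta=n/M$, so that $\mu=10b\delta$. Let $\Gamma=\diag(\zeta_i)$ and $W=\diag(2\pi j/\delta)_{j\le n}$. Write
$$\Gamma^*X=(Y+\iu Y',\ Y''),$$
where $Y,Y'$ are Hermitian and $Y''$ consists of the last $d_2-n$ columns. Let $B$ be the Hermitian solution of
$$\dot B=Y-\iu[W,B],\qquad B(0)=\diag(r_i(0)).$$
Then $B_{ii}=r_i\ge\mu$. For $i\ne j$ we have $Y_{ij}=\frac12(\bar\zeta_iX_{ij}+\zeta_j\overline{X_{ji}})$. Integrating by parts and using~\eqref{eq:oscillatory} gives $|B_{ij}|\le2\delta(b_{ij}+b_{ji})$. So the off-diagonal part of $B$ has Frobenius norm at most $4b\delta<\mu/2$. Consequently $B\ge(\mu/2)\id$, and $z=(\Gamma B,\ 0)$ satisfies
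$$|z-\sigma|\le(4\sqrt n+1)\mu\le Cn^{3/2}/M.$$
Let $A$ be the Hermitian solution of $AB+BA=Y'$. In an eigenbasis of $B$ one sees that its Frobenius norm is at most $1/\mu$. Set
$$E=\iu\dot\Gamma\Gamma^*+\Gamma(A+W)\Gamma^*,\qquad
F=\begin{pmatrix}A-W&-\iu B^{-1}Y''\\ \iu(Y'')^*B^{-1}&0\end{pmatrix}.$$
These matrices are Hermitian of norm at most $CM$. Finally
$$X-\iu(Ez+zF)=\big(\dot\Gamma B+\Gamma(Y+\iu Y'-\iu[W,B]-\iu(AB+BA)),\ \Gamma Y''-\Gamma Y''\big)=\dot z,$$
which is~\eqref{eq:model}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that none of the exponents of $\eps$ in Theorems~\ref{thm:main} and~\ref{thm:lipschitz} can be improved. The lifts in this section may use all local Hamiltonians and any initial state, and they only have to reproduce the singular values.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $T>0$. The following statements hold with couplings of norm at most one.
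\begin{enumerate}[(i)]
\item In each of the three bipartite cases, fix dimensions with $n\ge5$. There are a coupling and $c>0$ such that, for all small $\eps$, some solution of~\eqref{eq:R} admits only $\eps$-lifts with $\|H_c\|_p\ge c\,\eps^{1/p-2}$ for all $1\le p\le\infty$.
\item In each of the three bipartite cases there is $c=c(T)>0$ with the following property. For all small $\eps$ there are dimensions, a coupling and a solution of~\eqref{eq:R} which admits only $\eps$-lifts with $\|H_c\|_p\ge c\,\eps^{1/p-3}$ for all $1\le p\le\infty$.
\item There are $c,\eps_0>0$, depending only on $T$, with the following property. For distinguishable subsystems with $n\ge5$ and $\eps\le\eps_0$, there are a coupling and a solution of~\eqref{eq:R} with constant control which admits only $\eps$-lifts with $\|H_c\|_\infty\ge c\min\{n^{1/2}\eps^{-1},\eps^{-2}\}$.
\end{enumerate}
\end{theorem}

Solutions can be continued, so we may assume $T\le1/10$. We write $\Omega(a,b)=\ket a\!\bra b-\ket b\!\bra a$. For indistinguishable subsystems an operator on $\cH$ is extended by zero to $\C^d\otimes\C^d$, and then it commutes with the swap.

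Parts (i) and (ii) share two observations. First, let $G$ be a real combination of the $\Omega(e_i,e_j)$, and let $\bar G$ be a convex combination of its conjugates by signed permutations. By the Trotter formula, $e^{t\bar G}\sigma(0)$ is a uniform limit of solutions of~\eqref{eq:R}. Up to replacing $\eps$ by $2\eps$, it suffices to bound the cost of lifting such a \emph{relaxed} solution.

Second, suppose that a set $\cE\subset[0,T]$ satisfies
\begin{equation}\label{eq:holder}
|\cE|\le C\eps,\qquad\int_\cE(1+\|H_c(t)\|)\,dt\ge c\,\eps^{-a}
\end{equation}
for some $a>0$. For small $\eps$, H\"older's inequality then gives $\|H_c\|_p\ge c'\eps^{1/p-1-a}$, with $c'$ independent of $p$. In both examples the largest singular value has to fall at almost maximal speed. This leaves only time $O(\eps)$ for switching between the optimal positions in the orbit, while the other singular values force many switches.

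\subsection{Fixed Dimension}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $G=\Omega(e_2,e_1)+\frac23\Omega(e_4+e_5,e_3)$, which has norm one. Averaging over a sign change isolates either summand. After a permutation of the second one we may therefore take
$$\bar G=\tfrac25\,\Omega(e_2,e_1)+\tfrac35\cdot\tfrac23\,\Omega(e_2+e_3,e_1).$$
It has the solution $\sigma(t)=\cos\theta\,e_1+\sin\theta\,(2e_2+e_3)/\sqrt5$ with $\theta=\frac1{10}+2t/\sqrt5$. Along it,
$$\sigma_1>4\sigma_2=8\sigma_3>0,\qquad\dot\sigma_1=-\sigma_2,\qquad\dot\sigma_3=\tfrac25\sigma_1.$$
With $v_i$ as in~\eqref{eq:velocity}, the functions
$$g(t,x)=v_1(x)-\dot\sigma_1(t),\qquad w(t,x)=v_3(x)-\dot\sigma_3(t)$$
are smooth near the compact set $\mathcal O=\{(t,x):x\in K\sigma(t)\}$. We claim that $g\ge0$ on $\mathcal O$, and that $g$ and $w$ have no common zero there.

Let $x=U\sigma(t)$, and put $\alpha_i=Ue_i$, $o_i=\ip{G\alpha_1}{\alpha_i}$ and $c_j=\braket{e_j|\alpha_1}$. Then $-v_1(x)=\sigma_2(o_2+o_3/2)$, and $\sum|c_j|\le1$ by~\eqref{eq:coeff}. The norm $\nu=\frac12(\|\cdot\|_{(1)}+\|\cdot\|_{(2)})$ takes the values $1,1,1,\frac23,\frac23$ on $Ge_1,\dots,Ge_5$. Hence
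$$o_2+\tfrac12o_3=\tfrac12o_2+\tfrac12(o_2+o_3)\le\nu(G\alpha_1)\le\sum_{j\le5}|c_j|\,\nu(Ge_j)\le1,$$
which says that $g\ge0$.

Suppose that $g=0$. Then $o_2=\|G\alpha_1\|_{(1)}$, $o_2+o_3=\|G\alpha_1\|_{(2)}$ and $|c_1|+|c_2|+|c_3|=1$. Moreover $\|G\alpha_1\|_{(1)}=\max\{|c_1|,|c_2|,\frac23|c_3|\}$ must equal the sum of these three numbers. So $\alpha_1$ is a multiple of $e_1$, $e_2$ or $e_3$. In the first two cases $o_2=1$. Then $G\alpha_1=\alpha_2$ and $G\alpha_2=-\alpha_1$, so $v_3(x)=0$. In the third case $o_3=\frac23$, so $v_3(x)\ge\frac23\sigma_1-\sigma_2>\frac25\sigma_1$. In every case $w\ne0$, which proves the claim.

By compactness there are $c,C>0$ such that, for small $\eps$ and $\dist(x,\sigma(t))\le\eps$, we have $g\ge-C\eps$, and $g\ge c$ whenever $|w|\le2c$. Evaluate $g$ and $w$ along an $\eps$-lift. By~\eqref{eq:velocity}, their integrals over any interval have modulus at most $2\eps$. Hence $\cE=\{t:|w|\le2c\}$ has measure at most $C'\eps$.

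Fix $\ell>\max\{C',2/c\}$. Every interval of length $\ell\eps$ contains a time with $|w|>2c$. It also contains a time with $|w|\le c$, since otherwise $w$ has constant sign there and its integral is too large. So $\int_\cE|\dot w|\ge c\lfloor T/(\ell\eps)\rfloor$. Since $|\dot w|\le C''(1+\|H_c\|)$, we obtain~\eqref{eq:holder} with $a=1$.
\end{proof}

\subsection{Unbounded Dimension}

The next example has about $\eps^{-2}$ optimal positions. Each of them feeds singular values of a different order of magnitude, so that none can stand in for another.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $k=\lfloor c_0\eps^{-2}\rfloor$, where $c_0=c_0(T)>0$ is fixed below, and let $\eps$ be so small that $1/k\le\eps\le1/100$. The letter $C$ denotes absolute constants. For $j\le k$ put $a_j=e_{2j-1}$ and $b_j=e_{2j}$. Choose further disjoint index sets $I_j$ of size $q^j$, and let $f_j=q^{-j/2}\sum_{i\in I_j}e_i$. We write $o(1)$ for terms which tend to zero as the integer $q$ tends to infinity with $k$ fixed, uniformly in time and in the lift. We take $q$ so large that all of them have modulus at most $\eps$. Set
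$$G=G_0+G_1,\qquad G_0=\tfrac12\sum_j\Omega(b_j,a_j),\qquad G_1=\tfrac12\sum_j\Omega(f_j,a_j).$$
Then $\|G\|=1/\sqrt2$.

Averaging over the signs of the $a_i$ with $i\ne j$ isolates the $j$-th term, and a permutation moves $(a_j,b_j)$ to $(e_1,e_2)$. So we may take $\bar G=\frac12\Omega(e_2+\bar f,e_1)$ with $\bar f=\frac1k\sum_jf_j$. The relaxed solution starting at $\frac45e_1+\frac35e_2$ is $\sigma=\sigma_1e_1+\sigma_2e_2+\rho\bar f$, where
$$\dot\sigma_1=-\tfrac12(\sigma_2+\rho/k),\qquad\dot\sigma_2=\dot\rho=\tfrac12\sigma_1.$$
On $[0,T]$ we have $\sigma_1\ge0.72$, $0.6\le\sigma_2\le0.65$ and $t/3\le\rho\le t/2$.

Consider the invariant norms $N_j(x)=q^{-j/2}\|x\|_{(q^j)}=s(f_j)\cdot s(x)$. We have $N_j(f_j)=1$, whereas $N_j\le q^{-1/2}$ on $Ke_1$ and at every $f_i$ with $i\ne j$. Therefore
\begin{equation}\label{eq:Nj}
N_j(\sigma)=\rho/k+o(1).
\end{equation}

Let $\psi$ be an $\eps$-lift. At each time write $\psi=Us(\psi)=s_1\alpha+s_2\beta+\chi$ with $\alpha=Ue_1$ and $\beta=Ue_2$. Then $s_1$ is simple and $\dist(\chi,\rho\bar f)\le\eps$. Let $P_j$ project onto the complex span of $a_j$ and $b_j$, and let $P=\sum_jP_j$. From~\eqref{eq:coeff} and~\eqref{eq:Nj} we get
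\begin{equation}\label{eq:small}
\begin{gathered}
\sum_j|P_j\alpha|\le1,\qquad\sum_j|P_j\beta|\le1,\qquad|P\chi|\le\eps+o(1)\le2\eps,\\
|\chi|^2\le(k^{-1/2}+\eps)^2\le4\eps,\qquad|\braket{f_j|\psi}|\le N_j(\psi)\le3\eps.
\end{gathered}
\end{equation}

\emph{Step 1: most of the time the lift is close to the range of one $P_j$.} Put $w=\sum_j|P_j\alpha||P_j\beta|\le1$. We have $\ip\alpha{G_0\alpha}=0$, $|\ip\alpha{G_0\beta}|\le w/2$ and $|\ip\alpha{G_0\chi}|\le\eps$. Furthermore
$$|\ip\alpha{G_1\psi}|\le\tfrac12\sum_j\big(|\braket{\alpha|f_j}|+|\braket{\alpha|a_j}||\braket{f_j|\psi}|\big)\le C\eps.$$
So~\eqref{eq:velocity} gives $\dot s_1-\dot\sigma_1\ge\frac12\sigma_2(1-w)-C\eps$. Since $|s_1-\sigma_1|\le\eps$, integration yields $\int_0^T(1-w)\le C\eps$.

At a given time let $l$ maximize $|P_l\alpha|$. Then $w\le|P_l\alpha|$, and
$$w\le|P_l\beta|+\sum_{j\ne l}|P_j\alpha|\le|P_l\beta|+1-w.$$
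Thus $1-|P_l\alpha|\le1-w$ and $1-|P_l\beta|\le2(1-w)$. For $r_j=|P_j\psi|$ it follows from~\eqref{eq:small} that
$$\Big(\sum_{j\ne l}r_j^2\Big)^{1/2}\le3(1-w)+2\eps,\qquad
1-r_l\le|(\id-P_l)\psi|^2\le3\big(6(1-w)+4\eps\big).$$
Hence the function $\Delta=\big(\sum_j\min\{r_j,1-r_j\}^2\big)^{1/2}$ satisfies
\begin{equation}\label{eq:Delta}
\int_0^T\Delta\le C\eps.
\end{equation}

\emph{Step 2: many of these ranges are visited.} Let $J$ be the set of all $j$ with $r_j\le1/2$ throughout $[0,T]$. Consider the invariant seminorm $\Lambda=\sum_{j\in J}N_j$. Since $|\sum_{j\in J}s(f_j)|^2\le k+o(1)$, we have $|\Lambda(\psi)-\Lambda(\sigma)|\le C\sqrt k\,\eps$.

The vector $G\psi$ is the sum of $\frac12\sum_j\braket{a_j|\psi}f_j$ and a combination of the $a_j,b_j$ with coefficients of modulus at most one. So
$$\Lambda(G\psi)\le\tfrac12\sum_{j\in J}r_j+o(1)\le\sqrt k\,\Delta+o(1).$$
In the interaction picture $\dot\phi=R^*G\psi$, and hence $\Lambda(\psi(T))\le\Lambda(\psi(0))+\int_0^T\Lambda(G\psi)$. Together with~\eqref{eq:Nj} and~\eqref{eq:Delta} this gives
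$$\frac{|J|\,T}{3k}\le C\sqrt k\,\eps\le C\sqrt{c_0}.$$
We fix $c_0$ so small that this forces $|J|\le k/2$.

\emph{Step 3: counting the visits.} At any time at most $16$ of the $r_j$ are at least $1/4$. So at least $k/2-16$ of them start below $1/4$ and later exceed $1/2$. Each of these crosses $[1/4,1/2]$, and while it does so the time lies in $\cE=\{t:\Delta\ge1/4\}$. Since $|\dot r_j|\le|P_j\dot\psi|$ and at most $16$ crossings are in progress at once,
$$\tfrac14\big(k/2-16\big)\le4\int_\cE|\dot\psi|\le4\int_\cE(1+\|H_c\|).$$
By~\eqref{eq:Delta} we have $|\cE|\le C\eps$. This is~\eqref{eq:holder} with $a=2$.
\end{proof}

\subsection{Constant Reduced Control}

Here the obstruction is that slow controls cannot create many singular values quickly.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $m=4r$ be the largest multiple of four with $m\le n-1$ and $\tau:=16\sqrt m\,\eps\le T$. For $\eps\le T/32$ we have $r\ge1$. Put $\alpha=e_{m+1}$ and $\beta=u\otimes u$ with $u=m^{-1/2}\sum_{i\le m}\ket i$, and let $G=\Omega(\beta,\alpha)$. The solution of~\eqref{eq:R} with $U=\id$ and $\sigma(0)=\alpha$ is
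$$\sigma(t)=\cos(t/\sqrt m)\,\alpha+m^{-1/2}\sin(t/\sqrt m)\sum_{i\le m}e_i.$$
Let $\Theta(x)=\sum_{i=2r+2}^{m+1}s_i(x)$. All $m+1$ non-zero entries of $\sigma(\tau)$ are at least $\tau/(2m)$, so $\Theta(\sigma(\tau))\ge\tau/4$. The function $\Theta$ vanishes on matrices of rank at most $2r+1$. By Mirsky's inequality~\cite[Sec.~7.4]{HJ13} it is $1$-Lipschitz for the trace norm and $\sqrt m$-Lipschitz for the Frobenius norm.

Let $\psi$ be an $\eps$-lift with $M=\|H_c\|_\infty<\infty$. In the interaction picture,
$$\dot\phi=\braket{\alpha|\psi}R^*\beta-\braket{\beta|\psi}R^*\alpha.$$
The matrices $R^*\alpha$ and $R^*\beta$ have rank one and move with speed at most $M$. Split $[0,\tau]$ into $r$ equal intervals and freeze both matrices at the left endpoints. Each changes by a matrix of rank at most two, and hence by at most $\sqrt2M\tau/r$ in trace norm. So $\phi(\tau)-\phi(0)$ is within $3M\tau^2/r$, in trace norm, of a matrix of rank at most $2r$. Also $\phi(0)$ is within $\eps$ of a matrix of rank one. Therefore
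$$\tau/4\le\Theta(\sigma(\tau))\le2\sqrt m\,\eps+3M\tau^2/r=\tau/8+3M\tau^2/r.$$
Thus $M\ge\sqrt m/(1536\,\eps)$, and the choice of $m$ gives the claim.
\end{proof}

\section{Some Applications}\label{sec:applications}

\subsection{State Transfer}

Every transfer allowed by the reduced system can be performed approximately, in the same time, with an explicit amplitude bound.

\begin{corollary}
Let $x$ solve~\eqref{eq:Q}, let $\psi_0\in Kx(0)$ and $\psi_1\in Kx(T)$, and let $0<\eps\le T$. Then there is a solution of~\eqref{eq:B} with $\psi(0)=\psi_0$, $|\psi(T)-\psi_1|\le3\eps$ and $\|H_c\|_\infty\le136\,\kappa T^2\eps^{-3}$.
\end{corollary}

\begin{proof}
Follow the lift of Theorem~\ref{thm:main} until time $T-\eps$. By Lemma~\ref{lem:pulsed} there is $V\in K$ with $|V\psi(T-\eps)-\psi_1|\le2\eps$. Generate $V$ in the remaining time with amplitude at most $\kappa/\eps$. The drift adds an error of at most $\eps$.
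\end{proof}

For $m$ subsystems with spanning controls and $\|H_0\|\le1$, this amplitude is linear in $m$, although the dimension of $\cH$ may be exponential in $m$.

\subsection{Stabilizability}

In~\cite[Sec.~3.1]{Mal24} every reduced state is shown to be stabilizable in a convexified sense. A constant compensating Hamiltonian is obtained there for regular states which are \emph{strongly stabilizable}, meaning that $\Pi G_U\sigma=0$ for some $U$. Explicit low-dimensional solutions are given in~\cite{MV24}. A Lagrange multiplier argument shows that strong stabilizability is automatic and that regularity can be weakened to full rank. So with spanning controls, constant solutions of full rank have exact lifts.

\begin{proposition}
In the three bipartite cases, every $\sigma\in S\cap\Sigma$ is strongly stabilizable, for every coupling with $\|H_0\|\le1$. If no entry of $\sigma$ vanishes, there are $\psi\in K\sigma$ and $H_c\in\iu\fk$ with
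$$(H_0+H_c)\psi=0,\qquad\|H_c\|\le\sqrt2/\min_i|\sigma_i|.$$
\end{proposition}

\begin{proof}
Suppose that no entry vanishes, and assume $d_1\le d_2$. Let $\psi$ minimize $\ip\psi{H_0\psi}$ on $K\sigma$. Then $\chi=H_0\psi$ is orthogonal to $\fk\psi$. In matrix form this says that $\chi\psi^*$ and $\psi^*\chi$ are Hermitian. For indistinguishable subsystems the second matrix is the transpose of the first.

In particular $\chi$ maps $\ker\psi$ into $\ker\psi^*$. The latter is zero except for fermions with odd $d$. In that case $\ker\psi=\C v$ and $\ker\psi^*=\C\bar v$, and $v^\top\chi v=0$ by skew-symmetry. So $\chi$ always vanishes on $\ker\psi$. From $\chi\psi^*=\psi\chi^*$ it follows that the range of $\chi$ lies in that of $\psi$.

Let $A=\chi\psi^+$, with $\psi^+$ the pseudoinverse. Then $\chi=A\psi$ and $\psi^*(A-A^*)\psi=0$. Since $A$ maps into the range of $\psi$ and vanishes on its orthocomplement, $A$ is Hermitian. Also $\|A\|\le\|\psi^+\|\le\sqrt2/\min_i|\sigma_i|$. For distinguishable subsystems take $H_c=-A\otimes\id$. Otherwise transposition gives $\chi=\psi A^\top$, and we take $H_c=-\frac12(A\otimes\id+\id\otimes A)$.

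Writing $\psi=U\sigma$, we find that $G_U\sigma\in\fk\sigma\subset\Sigma^\perp$. So $\sigma$ is strongly stabilizable. Such $\sigma$ are dense, and compactness of $K$ gives the first claim in general.
\end{proof}

\appendix

\section{Passing Through Zero}\label{app:scalar}

Compensating the phase of a diagonal entry $y$ takes a field of order $1/|y|$. The following construction lets the entry go around the origin at a safe distance, without accumulating errors over repeated passages.

\begin{lemma}\label{lem:scalar}
Let $\beta,\delta>0$ and $\mu=10\beta\delta$. Let $x:[0,T]\to\C$ be measurable with $|x|\le\beta$, and let $y$ be a real primitive of $\Re x$. Then there are Lipschitz functions $\zeta$ and $r$, with $|\zeta|=1$ and $r$ real, such that
$$\dot r=\Re(\bar\zeta x),\qquad r\ge\mu,\qquad|\zeta r-y|\le4\mu,\qquad|\dot\zeta|\le\pi/\delta,$$
and such that for all $t$ and all non-zero $\omega\in(2\pi/\delta)\Z$,
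\begin{equation}\label{eq:oscillatory}
\Big|\int_0^t\zeta(\tau)e^{\iu\omega\tau}\,d\tau\Big|\le2\delta.
\end{equation}
\end{lemma}

\begin{proof}
Extend $x$ by zero beyond $T$. Changing the signs of $x$, $y$ and $\zeta$ simultaneously preserves the statement, so assume $y(0)\ge0$. Let $t_0=0$, and let $t_a$ be the first time after $t_{a-1}$ at which $y=(-1)^a\mu$, as long as there is one. There are finitely many such times.

Start with $\zeta(0)=1$ and $r(0)=y(0)+3\mu$, and define $r$ by its differential equation. The function $\zeta$ rests at $\pm1$, except for one half turn in each $[t_{a-1},t_a]$. A half turn occupies a grid interval $[l\delta,(l+1)\delta]$, on which $\zeta(t)=\zeta(l\delta)e^{\iu\pi(t-l\delta)/\delta}$. During a rest the offset $o=r-\zeta y$ is constant. We place the half turns inductively so that $|o-3\mu|\le4\beta\delta$ during every rest.

By symmetry consider odd $a$, so that $\zeta(t_{a-1})=1$. The level $y_*=(3\mu-o)/2$ satisfies $|y_*|\le2\beta\delta$, and $y_*=0$ if $a=1$. Thus $y(t_{a-1})\ge y_*>y(t_a)$. Let $t_*$ be the last time in $[t_{a-1},t_a]$ with $y=y_*$. Perform the half turn on the first grid interval starting at or after $t_*$.

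At time $t_*$ we have $r+y=o+2y_*=3\mu$. From then until the end of the half turn, $r$ and $y$ each change by at most $2\beta\delta$. So the new offset, which is the final value of $r+y$, is within $4\beta\delta$ of $3\mu$. In this period we also have $|y|\le4\beta\delta$ and $|r-3\mu|\le4\beta\delta$. Hence the half turn ends before $t_a$, and the bounds on $r$ and $|\zeta r-y|$ hold during it. During rests the choice of $t_a$ and $t_*$ ensures $\zeta y\ge-\mu$. Therefore $r=\zeta y+o\ge\mu$ and $|\zeta r-y|=o\le4\mu$.

Finally, complete grid intervals of rest contribute zero to~\eqref{eq:oscillatory}. Successive half turns contribute opposite numbers of modulus at most $\delta$. The last, incomplete interval contributes at most $\delta$.
\end{proof}

\end{document}
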